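# A Square-Root Law for Error Feedback and Power Control in Over-the-Air Federated Edge Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Over-the-air federated edge learning* (Air-FEEL) adds the gradients of $K$ devices in the wireless channel. Under fading and a peak power limit, some devices cannot align their signals, and optimized power control leaves a mean squared error of order $\sqrt K$ in the sum. We determine how far error feedback, or any other form of coding, can reduce this error when each device learns only its own Rayleigh channel, causally. With flat fading and $T$ channel uses per gradient entry, the optimal error is $K^{2^{-T}+o(1)}$. Each additional channel use thus takes a square root of the error, and $(1+o(1))\log_2\ln K$ uses are necessary and sufficient to bring it down to the noise level. The optimum is attained by *rotated error feedback*, whereas entrywise retransmission cannot beat order $K^{1/(T+1)}$. The converse covers nonlinear codes of any length with noiseless output feedback. For the real fast-fading channel, we also find the exact error exponent when $K$ grows as any power of the signal-to-noise ratio.

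**Index Terms:** Over-the-air computation, Federated learning, Error feedback, Power control, Fundamental limits.

## I. Introduction

In federated edge learning, a server trains a model from gradients computed at many devices. It needs only the sum of these gradients, so the devices can transmit at once and let the channel add their signals [2], [3]. This requires each device to invert its channel. A device in a deep fade cannot do so within its power limit, and in a large network some device is almost always in a deep fade. The resulting *signal misalignment error* grows with the number of devices.

The usual remedy is power control, which trades misalignment against receiver noise [4], [5]. Under Rayleigh fading and a peak power limit, the optimal uncoded policy gives a mean squared error of order $\sqrt K$ for the sum [5]. Other designs spend several slots on each entry [6], [7], or carry undelivered entries over to later rounds [8]. Designs that use only local *channel state information* (CSI) matter because collecting global CSI has a cost linear in $K$ [9].

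Information-theoretic work has mostly treated other settings. Computation rates under fading are known with global CSI [10] and with scheduling of the strongest devices [11]. The optimization lower bounds of [12] concern the channel without fading. Recent papers study the degrees of freedom of a two-transmitter network [13] and layered lattice computation [14]. To our knowledge, no published lower bound shows that misalignment must grow with $K$ when arbitrary codes are allowed.

Liu, Liu, Zhu, Shi and Zhong [1] added error feedback [16] to one-bit over-the-air aggregation [15]. They identified misalignment as the remaining obstacle to convergence, and minimized it by power control under an instantaneous power constraint. Their feedback loop stores only the quantization error. This raises two questions. How much misalignment can be removed if the loop also stores what the channel failed to deliver? Can any other method remove more?

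This paper answers both questions for gradients that span many coherence blocks. The contributions are the following, where $P$ is the peak signal-to-noise ratio (SNR).

- **Transceiver design:** Each device rotates its undelivered residual before sending it again, and the received power falls doubly exponentially. With $T$ channel uses per entry, the error is at most $60(KP)^{2^{-T}}/P$. No feedback from the server is needed.
- **Optimality:** Under flat fading at fixed SNR, no code improves this by more than a power of $\ln K$. For any fixed number of sub-channels, removing misalignment takes $\Theta(\ln\ln K)$ channel uses per entry.
- **Joint scaling of network size and SNR:** For real fast fading and $K=\lceil P^\kappa\rceil$, we determine the optimal error exponent for every $\kappa>0$ and every integer $T\ge1$.

Several ingredients come from earlier work. Alternating truncation with a spreading transform is the idea behind Kashin representations [17]. Amplifying a quantization residual is the idea behind $\beta$-encoders [18], and successive modulo refinement appears in [3], [19]. The converse uses Esseen's concentration inequalities [21], [22] and splits entropy across scales, as in [20].

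*Organization:* Section II gives the model. Section III presents and analyzes the scheme. Section IV states the converse and its consequences, and Section V concludes. Proofs are in the Appendix.

## II. System Model

### A. Learning Model

Device $k$ has a local loss $F_k:\mathbb R^q\to\mathbb R$, and the server minimizes $F=\frac1K\sum_kF_k$. The local losses may differ arbitrarily. In each iteration, device $k$ computes $\mathbf g_k=\nabla F_k(\mathbf w)$. The server forms an estimate $\hat{\mathbf s}$ of $\mathbf s=\sum_k\mathbf g_k$ and updates

$$\mathbf w\leftarrow\mathbf w-\eta\,\hat{\mathbf s}/K. \tag{1}$$

### B. Communication Model

After phase compensation, the $i$-th real channel use is

$$y[i]=\sum_{k=1}^Ku_k[i]+z[i],\qquad u_k[i]=h_k[i]x_k[i],\qquad |x_k[i]|\le\sqrt P, \tag{2}$$

where the $z[i]$ are independent standard Gaussian variables. Device $k$ can therefore deliver any value with $|u_k[i]|\le h_k[i]\sqrt P$. We assume $P\ge2$.

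A *code* consists of arbitrary measurable encoders and a decoder, which may use shared and private randomness. Its aggregation error is

$$D=\sup_{\mathbf g_1,\dots,\mathbf g_K}\frac1q\,\mathbb E\|\hat{\mathbf s}-\mathbf s\|^2. \tag{3}$$

### C. Basic Assumptions

**Assumption 1** (*Block Rayleigh Fading*) Channel uses form blocks of $B$ symbols, divided in a fixed pattern among $M\le B$ sub-channels. Within a block, each device's gain is constant on each sub-channel. The squared gains are exponential with mean one, and independent across devices, sub-channels and blocks.

We call $M=1$ *flat fading* and $B=1$ *real fast fading*. The complex fast-fading channel corresponds to $B=2$ and $M=1$, up to a constant factor in $P$.

**Assumption 2** (*Local Causal CSI*) Each device learns its own gains at the start of each block. The server observes only the channel output. Encoders may also use all outputs of earlier blocks, which covers any downlink message.

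**Assumption 3** (*Bounded Gradient*) The gradients are normalized so that $\|\mathbf g_k\|^2\le q$. This includes one-bit gradients in $\{\pm1\}^q$.

## III. Over-the-Air Aggregation with Rotated Error Feedback

### A. Transceiver Design

Let $q$ be a multiple of $B$. The scheme makes $T$ passes of $q$ symbols each. Fix $r\in\{1,\dots,T\}$. The first $T-r$ passes are *digital* and the last $r$ are *analog*. At fixed SNR we take $r=T$.

Pass $t$ has a grid size $\gamma_t$ and a received power level $v_t^2$:

$$(\gamma_t,v_t^2)=\begin{cases}\big(\gamma,\ \gamma\sqrt P/2\big),& t\le T-r,\\[1mm] \big(0,\ \tfrac P8(KP)^{-2^{t-1-T}}\big),& t>T-r,\end{cases}\qquad \gamma=4\sqrt{T\ln P}. \tag{4}$$

The scaling factors $c_t$ and residual bounds $\sigma_t$ are defined by

$$\sigma_1=1,\qquad c_t=v_t/\sigma_t,\qquad \sigma_{t+1}^2=c_t^{-2}\big(\gamma_t^2+4v_t^4/P\big). \tag{5}$$

Let $\mathbf O_1,\dots,\mathbf O_T$ be shared, independent, uniformly distributed orthogonal matrices. Device $k$ starts from $\mathbf e_k^{(1)}=\mathbf g_k$, and in pass $t$ it computes

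$$(\text{Rotation})\qquad \mathbf a_k^{(t)}=c_t\mathbf O_t\mathbf e_k^{(t)}. \tag{6}$$

Consider an entry $a$ of this vector and the corresponding gain $h$. Let $\tilde a$ be $a$ rounded toward zero to a multiple of $\gamma_t$, with $\tilde a=a$ if $\gamma_t=0$. For $t<T$, the device delivers

$$(\text{Truncated Inversion})\qquad u=\tilde a\,\mathbf 1\{|a|\le h\sqrt P\}. \tag{7}$$

It then stores the undelivered part:

$$(\text{Error Feedback})\qquad \mathbf e_k^{(t+1)}=\mathbf e_k^{(t)}-c_t^{-1}\mathbf O_t^{\mathsf T}\mathbf u_k^{(t)}. \tag{8}$$

If $\|\mathbf e_k^{(t+1)}\|^2>q\sigma_{t+1}^2$, the residual is reset to zero.

The last pass compensates for the probability of truncation, so that errors do not add coherently across devices:

$$(\text{Last Pass})\qquad u=a\,e^{4a^2/P}\,\mathbf 1\{2|a|\le h\sqrt P,\ 6a^2\le P\}. \tag{9}$$

This meets the power constraint because $e^{2/3}<2$.

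The server rounds the output of each digital pass to the nearest multiple of $\gamma$, and leaves analog outputs unchanged. With these vectors $\hat{\mathbf y}^{(t)}$, it returns $\hat{\mathbf s}=\sum_tc_t^{-1}\mathbf O_t^{\mathsf T}\hat{\mathbf y}^{(t)}$.

### B. Gradient Error Analysis

We first check that the residuals follow (5).

**Lemma 1.** *The probability of a reset tends to zero as $q\to\infty$, uniformly over the gradients.*

**Theorem 1.** *Under Assumptions 1–3, for all $K\ge1$, all $1\le r\le T$ and all sufficiently large $q$, rotated error feedback achieves*

$$D\le\frac{60\,(KP)^{2^{-r}}}{P}\left(\frac{256\,T\ln P}{P}\right)^{(T-r)/2}. \tag{10}$$

*Proof:* See Appendix A for both statements. $\square$

For comparison, the next result covers retransmission with any power control based on local CSI.

**Proposition 1.** *Suppose there is no output feedback, and each entry of $\hat{\mathbf s}$ is a fixed linear combination of $T$ received symbols. Then $D(1+4TPD)^T\ge K/4$.*

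*Proof:* See Appendix B. $\square$

**Remark 1** (*Rotation versus retransmission*) At fixed $P$ and $T$, retransmission has error at least of order $K^{1/(T+1)}$. It needs $T=\Omega(\ln K/\ln\ln K)$ to keep the error bounded. The reason is that an undelivered entry keeps its amplitude and remains hard to deliver. Rotation spreads a few large entries into many small ones, which survive deeper fades. The truncation probability is then roughly squared in each pass.

When the SNR exceeds the number of devices, a modulo operation in the feedback loop gives a further gain.

**Theorem 2.** *Let $B=1$ and $K\le P$. For every integer $T\ge1$, every $\epsilon>0$ and all sufficiently large $q$, there is a code without output feedback that has at most $(T+\epsilon)q$ channel uses and achieves*

$$D\le C_{T,\epsilon}\,K^{(T+1)/2}P^{-T}. \tag{11}$$

*Proof:* See Appendix C. $\square$

### C. Convergence Analysis

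**Corollary 1.** *Suppose $F\ge F^*$, $\nabla F$ is $L$-Lipschitz, and $q$ is as in Theorem 1. With $\eta=1/L$ and $r=T$, the first $n$ iterates of (1) satisfy*

$$\frac1n\sum_{i=0}^{n-1}\mathbb E\|\nabla F(\mathbf w_i)\|^2\le\frac{2L(F(\mathbf w_0)-F^*)}{n}+\frac{60\,q\,(KP)^{2^{-T}}}{K^2P}.$$

*Proof:* For any vector $\mathbf d$, smoothness gives

$$F(\mathbf w-\mathbf d/L)\le F(\mathbf w)-\tfrac1{2L}\|\nabla F(\mathbf w)\|^2+\tfrac1{2L}\|\mathbf d-\nabla F(\mathbf w)\|^2.$$

Take $\mathbf d=\hat{\mathbf s}/K$, apply (10), and sum over the iterations. $\square$

## IV. Optimality over All Codes and Power Control Policies

### A. Problem Formulation

Let $D^*(K,P,T)$ be the infimum of (3) over all dimensions $q$ and all codes with at most $Tq$ channel uses. This optimizes jointly over quantization, error feedback, power control and decoding. For integer $T$, define

$$D^\circ(K,P,T)=\begin{cases}K^{(T+1)/2}P^{-T},&K\le P,\\[1mm] \displaystyle\min_{1\le r\le T}(KP)^{2^{-r}}P^{-1-(T-r)/2},&K\ge P.\end{cases} \tag{12}$$

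### B. Optimal Solution

**Theorem 3.** *Let $K\ge64$, let $T\ge1$ be an integer, and let $0\le\epsilon\le1$. Under Assumptions 1–3, every code in any dimension $q$ with at most $(T+\epsilon)q$ channel uses satisfies the following bounds, where $C$ depends only on $B$ and $M$.*

*(a) If $P\le K$, then $D\ge(KP)^{-\epsilon}(P\ln K)^{-CT}\,K^{(M+1)^{-T}}$.*

*(b) If $B=1$, then $D\ge(KP)^{-\epsilon}(\ln K)^{-CT}\,D^\circ(K,P,T)$.*

*If the gradients are restricted to $\{\pm1\}^q$, the same bounds hold for $D+1$.*

*Proof:* See Appendix D. $\square$

Without fading, uncoded transmission of entries in $[-1,1]$ has error $1/P$. Let $T^*$ be the least integer $T$ with $D^*(K,P,T)\le120/P$.

**Corollary 2.** *Fix $P$, $B$ and $M$, and let $K\to\infty$. Then $T^*=\Theta(\ln\ln K)$. If $M=1$, then for each fixed integer $T\ge1$,*

$$D^*(K,P,T)=K^{2^{-T}+o(1)},\qquad\text{and}\qquad T^*=\log_2\ln K+O(\ln\ln\ln K).$$

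*Proof:* The formula for $D^*$ follows from Theorem 1 with $r=T$ and Theorem 3(a) with $\epsilon=0$. Theorem 1 also gives $T^*\le\lceil\log_2\log_2(KP)\rceil$. Theorem 3(a) then gives $(M+1)^{-T^*}\ln K=O((\ln\ln K)^2)$. $\square$

Combining Theorems 1, 2 and 3(b) gives the dependence on the SNR.

**Corollary 3.** *Let $B=1$, $\kappa>0$ and $K=\lceil P^\kappa\rceil$. For every integer $T\ge1$,*

$$\lim_{\epsilon\downarrow0}\limsup_{P\to\infty}\frac{-\ln D^*(K,P,T+\epsilon)}{\ln P}=\begin{cases}T-\dfrac{\kappa(T+1)}2,&\kappa\le1,\\[2mm] \displaystyle\max_{1\le r\le T}\Big\{1-\frac{1+\kappa}{2^r}+\frac{T-r}2\Big\},&\kappa\ge1.\end{cases}$$

*The same holds with $\liminf$. For $\kappa\ge1$, it also holds with $\epsilon=0$.*

**Remark 2** (*Why one power level is not enough*) Suppose $B=1$ and the devices are received at power $\sigma^2$. A group of $j$ devices is heard above the noise only when $j>1/\sigma^2$. Its own fading creates noise of variance at least of order $j\sigma^4/P$, so the information it conveys stops growing near $j=P/\sigma^4$. An accurate sum requires this information to keep growing up to $j=K$. Each power level covers only one doubling of $\ln(Pj)$, which explains the schedule (4).

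**Remark 3** (*Lower bound for training*) For $F_k(\mathbf w)=\frac12\|\mathbf w-\mathbf g_k\|^2$, the minimizer is $\mathbf s/K$. Since codes may use feedback, Theorem 3 applies to an entire training run on these losses. Its worst-case expected excess loss is $qD/(2K^2)$.

## V. Conclusion

With local causal CSI, flat Rayleigh fading and a peak power limit, each additional channel use per entry takes a square root of the optimal aggregation error. Rotated error feedback attains this law, and neither nonlinear coding nor server feedback improves its exponent.

Three questions remain open. For $M>1$, we have only placed the exponent of $K$ between $(M+1)^{-T}$ and $2^{-T}$. The exact SNR exponent is proved only for real fast fading. Finally, our schemes need gradients that span many coherence blocks, whereas [1] holds the channel fixed during a round, and the optimal error under that delay constraint may be larger.

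## Appendix

### A. Proofs of Lemma 1 and Theorem 1

**Lemma 1.** Fix $t<T$ and condition on the earlier passes. By construction, $\|\mathbf e_k^{(t)}\|^2\le q\sigma_t^2$. Hence $\mathbf a_k^{(t)}$ is distributed as $v\sqrt q\,\boldsymbol\xi/\|\boldsymbol\xi\|$, where $v\le v_t$ and $\boldsymbol\xi$ is a standard Gaussian vector. With probability tending to one, $|a[i]|\le1.05\,v_t|\xi[i]|$ for all $i$. By (7),

$$(a-u)^2\le\gamma_t^2+a^2\,\mathbf 1\{h^2<a^2/P\}.$$

The right side increases with $|a|$. At $a=1.05\,v_t\xi[i]$, its mean is at most $\gamma_t^2+3(1.05)^4v_t^4/P$, which is strictly less than $c_t^2\sigma_{t+1}^2$. The law of large numbers over the blocks, followed by a union bound over $k$ and $t$, proves the lemma.

**Theorem 1.** Let $\mathbf n^{(t)}=\hat{\mathbf y}^{(t)}-\sum_k\mathbf u_k^{(t)}$. Telescoping (8) gives

$$\hat{\mathbf s}-\mathbf s=\sum_{t=1}^Tc_t^{-1}\mathbf O_t^{\mathsf T}\mathbf n^{(t)}+c_T^{-1}\mathbf O_T^{\mathsf T}\sum_k\big(\mathbf u_k^{(T)}-\mathbf a_k^{(T)}\big)-\mathbf d, \tag{13}$$

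where $\mathbf d$ is the sum of the residuals discarded by resets. Since $|a-u|\le|a|$ in (7), each device discards a vector of norm at most $\sqrt q$, at most once. By Lemma 1, $\mathbb E\|\mathbf d\|^2/q\to0$.

The vector $\mathbf n^{(t)}$ is the channel noise, rounded to the grid in digital passes. It has mean zero and is independent of all rotations and transmitted signals. The mean squares of the other terms in (13) therefore add.

Put $\rho=4\gamma/\sqrt P$, so that $\rho^2=256T\ln P/P$, and put $t_0=T-r+1$. By (4) and (5), $\sigma_t^2=\rho^{t-1}$ for $t\le t_0$. For $t\ge t_0$, we have $v_{t+1}^2=8v_t^4/P$, and so $c_{t+1}^2=2c_t^2$. The noise in the analog passes contributes at most $2c_{t_0}^{-2}$ per entry, where

$$c_{t_0}^{-2}=8\rho^{T-r}(KP)^{2^{-r}}/P.$$

In a digital pass, the Cauchy–Schwarz inequality gives

$$\mathbb En^2\le4\,\mathbb E[z^2;|z|\ge\gamma/2]\le10e^{-\gamma^2/16}=10P^{-T}.$$

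Since $v_t\ge1$ there and $\rho\ge4/\sqrt P$, these passes contribute at most

$$10P^{-T}\rho^{T-r}\sum_{l=1}^{T-r}(\sqrt P/4)^l\le4\rho^{T-r}/P.$$

In the last pass, condition on the vectors $\mathbf a_k^{(T)}$. The errors $u-a$ are then independent across devices. If $6a^2\le P$, the error has mean zero and variance $a^2(e^{4a^2/P}-1)\le8a^4/P$. Otherwise it equals $-a$, and $a^2\le216a^8/P^3$.

The even moments of a coordinate on the sphere of radius $\sqrt q$ are at most the Gaussian ones. Thus $\mathbb Ea^4\le3v_T^4$ and $\mathbb Ea^8\le105v_T^8$. With $v_T^4=P/(64K)$, we obtain

$$\frac1q\mathbb E\Big\|\sum_k\big(\mathbf u_k^{(T)}-\mathbf a_k^{(T)}\big)\Big\|^2\le\frac{24Kv_T^4}P+\frac{22680K^2v_T^8}{P^3}<4.$$

The total is at most $52\rho^{T-r}(KP)^{2^{-r}}/P+o(1)$, which proves (10). $\square$

### B. Proof of Proposition 1

Take independent uniform signs as data, and fix an entry whose mean squared error is at most $D$. Let $c$ be the norm of its combining vector. The noise alone gives $c^2\le D$.

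For each device, all relevant squared gains are at most $1/(4TPc^2)$ with probability at least $(1+4TPc^2)^{-T}$. On this event the device contributes at most $1/2$ in magnitude to the estimate. Its error is then at most $-1/2$ when its sign is $+1$, and at least $1/2$ when its sign is $-1$. Given the shared randomness, its error therefore has variance at least $\frac14(1+4TPD)^{-T}$. The $K$ errors are conditionally independent, so these variances add. $\square$

### C. Proof of Theorem 2

Here constants depend only on $T$ and $\epsilon$. Choose $\mu>0$ small enough that $n=\lceil(1+\mu)q\rceil$ and $n'=\lceil(1+\mu)n\rceil$ satisfy $(T-1)n+n'\le(T+\epsilon)q$ for large $q$.

We use the uncertainty principle for random orthogonal matrices [17, Sec. 4]. For large $q$, it gives isometries $\mathbf E_1:\mathbb R^q\to\mathbb R^n$ and $\mathbf E_2:\mathbb R^n\to\mathbb R^{n'}$ with the following property, where $\delta_0,c_0\in(0,1)$ depend only on $\mu$. For every $\mathbf x$, deleting any fraction $\delta_0$ of the entries of $\mathbf E_i\mathbf x$ leaves norm at least $c_0\|\mathbf x\|$.

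Suppose an observation is within distance $d$ of $\mathbf E_i\mathbf x$ outside a fraction $\delta_0/2$ of its entries. Any other vector consistent with it in this sense is within $2d/c_0$ of $\mathbf x$. We call choosing such a vector *decoding*.

**Encoding.** Set $\delta=\delta_0/(6T)$, $\beta^2=\delta P/K$ and $v^2=\beta\sqrt P$, so that $\beta\le v$. Let $v_t=v$ for $t<T$, and $v_T=\beta$. Device $k$ puts $\tilde{\mathbf g}_k=\mathbf E_1\mathbf g_k$ and $\mathbf e_k^{(1)}=v_1\tilde{\mathbf g}_k$.

In pass $t<T$, it forms $\mathbf a=\mathbf O_t\mathbf e_k^{(t)}$ with a shared random rotation of $\mathbb R^n$. For each entry, it selects a residual $\rho$ and delivers $u=a-\rho$. With a constant $\theta_t$ specified below, the rule is:

1. If $h\sqrt P\ge|a|+\beta$, take $\rho\in[0,\beta)$ with $\rho\equiv\theta_t\tilde g_k[i]\pmod\beta$.
2. If $\beta\le h\sqrt P<|a|+\beta$, take $\rho\in[a,a+\beta)$ with the same congruence.
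3. If $h\sqrt P<\beta$, take $\rho=a$.

Each choice meets the power constraint. The next state is $\mathbf e_k^{(t+1)}=v_{t+1}\boldsymbol\rho/(5\beta)$. In pass $T$, the device sends $\mathbf E_2\mathbf e_k^{(T)}$ by truncated inversion.

**Typical behavior.** The following statements hold with probability tending to one as $q\to\infty$, uniformly over the gradients.

We have $|\rho|\le\beta+|a|\mathbf 1\{h\sqrt P<|a|+\beta\}$. For Gaussian $a$ with standard deviation $1.05v$, the mean square of this bound is less than $22\beta^2$. The argument of Lemma 1 and induction give $\|\mathbf e_k^{(t)}\|^2\le nv_t^2$ for all $k$ and $t$.

In each pass $t<T$, case 3 occurs for some device in at most $2\delta n$ positions, because $K\beta^2/P=\delta$. In the last pass, the expected number of truncations is at most $\sum_k\|\mathbf e_k^{(T)}\|^2/P\le\delta n$. The positions are independent, so at most $2\delta n'$ of them are affected. Every noise vector has norm at most $2\sqrt{n'}$.

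**Decoding.** Let $\mathbf W_t=\sum_k\mathbf e_k^{(t)}$. Decoding $\mathbf E_2$ recovers $\mathbf W_T$ within $C\sqrt n$. For $t<T$,

$$\mathbf W_t=\mathbf O_t^{\mathsf T}\Big(\mathbf y^{(t)}-\mathbf z^{(t)}+\frac{5\beta}{v_{t+1}}\mathbf W_{t+1}\Big),$$

and $5\beta/v_{t+1}\le5$. Backward substitution therefore recovers every $\mathbf W_t$ within $C\sqrt n$. By Markov's inequality, each estimate is accurate to a constant $C_1$ in all but $\delta n$ entries. The constant $C_1$ does not depend on the $\theta_t$.

Exclude these entries and those affected by case 3, at most $3T\delta n=\delta_0n/2$ in total. At any other entry, $\tilde s=\sum_k\tilde g_k$ satisfies

$$W_1=v_1\tilde s,\qquad \frac{5\beta}{v_{t+1}}W_{t+1}\equiv\theta_t\tilde s\pmod\beta.$$

The first identity locates $\tilde s$ within $d_1=C_1/v_1$. Suppose $\tilde s$ is located within $d_t$, and set $\theta_t=\beta/(4d_t)$. The candidates for $\theta_t\tilde s$ then fill an interval of length $\beta/2$, on which distance modulo $\beta$ equals ordinary distance. The candidate nearest to the observed residue has error at most $10\beta C_1/v_{t+1}$. This locates $\tilde s$ within $d_{t+1}=40C_1d_t/v_{t+1}$. Hence

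$$d_T^2\le Cv^{-2(T-1)}\beta^{-2}\le C'K^{(T+1)/2}P^{-T}.$$

Decoding $\mathbf E_1$ recovers $\mathbf s$ within $Cd_T\sqrt q$. Finally, project the estimate onto the ball of radius $K\sqrt q$. Atypical events then contribute $o(1)$ to $D$. $\square$

### D. Proof of Theorem 3

From now on, $C$ and $c$ denote positive constants depending only on $B$ and $M$. We write $\mathsf h$ and $\mathsf H$ for differential and discrete entropy, in nats. Put $\lambda=\lceil2\ln K\rceil$, so that $9\le\lambda\le K/4$. Draw the gradient entries independently and uniformly from $[-1,1]$.

Fix a block, with delivered signals $U_k\in\mathbb R^B$ and noise $Z$. Let $\mathcal F$ contain all gradients, all code randomness, and all earlier gains and noises. Given $\mathcal F$, each $U_k$ is a function of the current gains of device $k$, and $|U_k[i]|\le h_k[i]\sqrt P$.

Let $\pi$ be an independent uniform permutation of the devices, and let $S_j=\sum_{l\le j}U_{\pi(l)}$. Define

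$$\begin{aligned}A(j)&=2\,\mathsf h\big(S_j+Z\mid U_{\pi(j+1)},\dots,U_{\pi(K)}\big)-2\,\mathsf h(Z),\\ N(j)&=2\,\mathsf h(S_j+Z\mid\mathcal F,\pi)-2\,\mathsf h(Z)\ge0.\end{aligned}$$

Thus $A(j)$ measures the total variability of $j$ devices, and $N(j)$ measures the part caused by their current fading.

Let $\Sigma=\frac1K\sum_k\mathbb E[U_kU_k^{\mathsf T}\mid\mathcal F]$. Its trace is at most $BP$, so its eigenvalues can be written as $BPe^{-\alpha_l}$ with $\alpha_l\in[0,\infty]$. Put $b=M+1$ and

$$\bar A(j)=\mathbb E\sum_{l=1}^B\ln(1+jPe^{-\alpha_l}),\qquad \bar N(j)=\mathbb E\sum_{l=1}^B\ln(1+jPe^{-b\alpha_l}).$$

**Lemma 2.** *For $1\le j\le K$, the sum of $A(j)-N(j)$ over all blocks is at least $q\ln(j/D)-Cq$. For uniform sign data, this holds with $D+1$ in place of $D$.*

The next three lemmas concern one block and assume $2\le P\le K$.

**Lemma 3.** *If $j\le K/(2\lambda)$, then $A(j)\le\bar A(j)+C\ln\lambda$.*

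**Lemma 4.** *If $J\le K$, then $N(J)\ge\bar N(J)-C\ln(P\lambda)$.*

**Lemma 5.** *If $B=1$, $j\le K/(2\lambda)$ and $Pj^2/(4\lambda)\le J\le K$, then*

$$N(J)\ge\bar N(J)-\big[\bar A(j)-A(j)\big]-C\ln\lambda.$$

*Proof:* See Appendices E–H. $\square$

Lemma 5 handles structured signals, such as lattice codewords. They can reduce the entropy of the fading noise in a large group, but only by giving up as much entropy in a small group.

**Choice of group sizes.** First suppose $P\le K$, and put $X=\ln(KP)$.

- For (a), take $r=T$, $x_0=b^{-T}X$ and $\ell=\ln(P\lambda)$.
- For (b), take $r=\min\{T,\lceil\log_2(X/\ln P)\rceil\}$, $x_0=\max\{\ln P,2^{-r}X\}$ and $\ell=\ln\lambda$.

Define

$$x_i=b^ix_0,\quad w_i=b^{-i}\quad(0\le i<r),\qquad x_r=X,\quad w_r=b^{1-r}/M.$$

In both cases $x_{r-1}\le X\le bx_{r-1}$ and $\sum_{i=0}^rw_i=b/M$. The group sizes $J_i=\lceil e^{x_i}/(4\lambda P)\rceil$ satisfy $J_i\le K/(2\lambda)$ and $|\ln(PJ_i)-x_i|\le C\ell$.

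**Bound for one block.** We claim that

$$\sum_{i=0}^rw_i[A(J_i)-N(J_i)]\le\bar A(J_0)+\sum_{i=1}^rw_i[\bar A(J_i)-\bar N(J_i)]+C\ell. \tag{14}$$

In case (a), this follows from Lemmas 3 and 4 and $N(J_0)\ge0$.

In case (b), we have $J_0\le e^{x_0}/P$, and $x_i\ge2x_0$ for $i\ge1$. Lemma 5 therefore applies with $j=J_0$ and $J=J_i$. The weights $w_1,\dots,w_r$ sum to one, so the bracketed corrections total $\bar A(J_0)-A(J_0)$. Adding $A(J_0)-N(J_0)\le A(J_0)$ and using Lemma 3 gives (14).

The function $\ln(1+e^x)$ differs from $x_+=\max\{x,0\}$ by at most $\ln2$. So the right side of (14) is at most $\mathbb E\sum_l\Phi(\alpha_l)+C\ell$, where

$$\Phi(\alpha)=(x_0-\alpha)_++\sum_{i=1}^rw_i\big[(x_i-\alpha)_+-(x_i-b\alpha)_+\big].$$

All terms except the last telescope to $b^{1-r}(x_{r-1}-\alpha)_+$. The last bracket is at most $M\min\{\alpha,X/b\}\le M\min\{\alpha,x_{r-1}\}$. Hence $\Phi(\alpha)\le b^{1-r}x_{r-1}=x_0$, and

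$$\sum_{i=0}^rw_i[A(J_i)-N(J_i)]\le Bx_0+C\ell. \tag{15}$$

**Summation.** Sum (15) over at most $(T+\epsilon)q/B$ blocks and apply Lemma 2. This gives

$$\sum_{i=0}^rw_i\big[x_i-\ln(PD)\big]\le(T+\epsilon)x_0+CT\ell.$$

Since $\sum_iw_ix_i=rx_0+b^{1-r}X/M$, we obtain

$$\ln(PD)\ge b^{-r}X-\frac Mb(T-r)x_0-\epsilon X-CT\ell.$$

This proves (a). It also proves (b) for $P\le K$, because there $r<T$ implies $x_0=\ln P$.

**The case $B=1$ and $P>K$.** Divide every $U_k$ by $\tau=\sqrt{P/K}$, and denote the resulting quantities by $A'$ and $N'$. Data processing gives $N\ge N'$. The inequality $\mathsf h(S+Z\mid\cdot)\le\mathsf h(S+\tau Z\mid\cdot)$ gives $A\le A'+\ln(P/K)$.

The scaled signals obey the power limit $K$. So (15) applies to them with $r=1$, $x_0=\ln K$, $J_0=1$, $J_1=\lceil K/(4\lambda)\rceil$ and $w_0=w_1=1$. Lemma 2 for the original code now yields

$$\ln\frac1D+\ln\frac KD\le(T+\epsilon)\Big(\ln K+2\ln\frac PK\Big)+CT\ln\lambda.$$

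Rearranging proves (b). For sign data, replace $D$ by $D+1$ throughout. $\square$

### E. Proof of Lemma 2

Let $\mathcal W$ contain $\pi$, all code randomness, and the gradients and entire gain sequences of devices $\pi(j+1),\dots,\pi(K)$. Let $G=\sum_{l\le j}\mathbf g_{\pi(l)}$, and let $Y$ be the full channel output.

From $Y$ and $\mathcal W$, one can estimate $G$ with mean squared error at most $qD$. Thus $\mathsf h(G\mid Y,\mathcal W)\le\frac q2\ln D+Cq$. The entropy power inequality gives $\mathsf h(G\mid\mathcal W)\ge\frac q2\ln(4j)$. Therefore

$$2I(G;Y\mid\mathcal W)\ge q\ln(j/D)-Cq.$$

For sign data, the largest binomial probability is at most $j^{-1/2}$, so $\mathsf H(G\mid\mathcal W)\ge\frac q2\ln j$. Adding independent uniform noise to $G$ and using the Gaussian entropy bound gives $\mathsf H(G\mid Y,\mathcal W)\le\frac q2\ln(D+1)+Cq$.

Now expand the information over the blocks:

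$$I(G;Y\mid\mathcal W)=\sum_n\big[\mathsf h(Y_n\mid Y^{n-1},\mathcal W)-\mathsf h(Y_n\mid Y^{n-1},\mathcal W,G)\big].$$

Given $(Y^{n-1},\mathcal W)$, the signals of the last $K-j$ devices are known and can be subtracted. The first entropy is thus at most $A(j)/2+\mathsf h(Z)$. Conditioning further on $\mathcal F$ shows that the second is at least $N(j)/2+\mathsf h(Z)$. $\square$

### F. Proof of Lemma 3

Split the first $2\lambda j$ permuted devices into $2\lambda$ consecutive groups of size $j$. Let $W_l$ be the sum of group $2l-1$, minus the sum of group $2l$, plus an independent copy of $Z$. The vectors $W_1,\dots,W_\lambda$ are exchangeable, and

$$A(j)\le2\,\mathsf h(W_1\mid W_2,\dots,W_\lambda)-2\,\mathsf h(Z).$$

Apart from noise, $W_l$ is a sum of $j$ differences of two signals. Swapping the two devices in one difference reverses its sign and preserves the joint law given $\mathcal F$. The cross terms therefore vanish, and $\mathbb E[W_lW_l^{\mathsf T}\mid\mathcal F]\preceq I+4j\Sigma$.

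Let $\phi(m)=\mathbb E\ln\det(I+\sum_{l\le m}W_lW_l^{\mathsf T})$. Jensen's inequality given $\mathcal F$ shows that

$$\phi(\lambda)\le\bar A(j)+C\ln\lambda\le C\lambda.$$

By exchangeability,

$$\phi(m)-\phi(m-1)=\mathbb E\ln(1+W_1^{\mathsf T}\Gamma_m^{-1}W_1),\qquad\Gamma_m=I+\sum_{l=2}^mW_lW_l^{\mathsf T}.$$

These increments are nonincreasing in $m$, so the last is at most $\phi(\lambda)/\lambda\le C$.

Bound the conditional entropy of $W_1$ by its cross-entropy with the density $c\det(\Gamma_\lambda)^{-1/2}(1+w^{\mathsf T}\Gamma_\lambda^{-1}w)^{-(B+1)/2}$. This gives $A(j)\le\phi(\lambda-1)+C$, which proves the lemma. $\square$

### G. Proof of Lemma 4

Condition on $\mathcal F$. Let $U_k'$ be an independent copy of $U_k$, and let $\bar{\mathbb E}$ denote expectation with an additional uniform average over $k$. Put $\Xi=\bar{\mathbb E}(U_k-U_k')(U_k-U_k')^{\mathsf T}$.

Fix a unit vector $\theta$, and let $y=\langle\theta,U_k\rangle^2$. If all $M$ squared gains of the copy are at most $y/(4BP)$, then $\|U_k'\|^2\le y/4$. Given $y$, this has probability at least $(y/(y+4BP))^M$. The function $y^{M+1}/(y+4BP)^M$ is convex, and $\bar{\mathbb E}y=\theta^{\mathsf T}\Sigma\theta\le BP$. Hence

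$$\theta^{\mathsf T}\Xi\theta\ge\frac14\bar{\mathbb E}\frac{y^{M+1}}{(y+4BP)^M}\ge\frac{(\theta^{\mathsf T}\Sigma\theta)^{M+1}}{4(5BP)^M}.$$

By the Courant–Fischer theorem, the ordered eigenvalues of $\Xi$ are at least the corresponding values $cPe^{-b\alpha_l}$.

Put $V^2=8BP\lambda$. The event $\|U_k-U_k'\|>V$ requires a squared gain above $2\lambda$. Its contribution to $\operatorname{tr}\Xi$ is therefore at most $CP\lambda e^{-2\lambda}\le C/K$.

Let $\varphi_k$ be the characteristic function of $U_k$. Since $1-\cos t\ge t^2/3$ for $|t|\le1$, every $\xi$ with $\|\xi\|\le1/V$ satisfies

$$\frac1K\sum_k|\varphi_k(\xi)|\le1-\frac12\bar{\mathbb E}\big[1-\cos\langle\xi,U_k-U_k'\rangle\big]\le1-\frac{\xi^{\mathsf T}\Xi\xi}6+\frac CK.$$

Maclaurin's inequality states that $\mathbb E_\pi\prod_{l\le J}p_{\pi(l)}\le(\frac1K\sum_kp_k)^J$ for $p_k\ge0$. It gives

$$\mathbb E_\pi\prod_{l\le J}|\varphi_{\pi(l)}(\xi)|\le Ce^{-J\xi^{\mathsf T}\Xi\xi/6}.$$

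Esseen's inequality [21, Lemma 7.17] states that a random vector $S\in\mathbb R^B$ with characteristic function $\varphi_S$ satisfies

$$\sup_x\Pr(\|S-x\|\le V)\le CV^B\int_{\|\xi\|\le1/V}|\varphi_S(\xi)|\,d\xi.$$

Since $V\ge1$, the density of $S+Z$ is at most a constant times the left side. The maximal density of $S_J+Z$ given $\pi$ thus has mean at most $C\det(I+J\Xi/V^2)^{-1/2}$. Entropy is at least minus the logarithm of the maximal density. By Jensen's inequality,

$$N(J)\ge\mathbb E\ln\det(I+J\Xi/V^2)-C\ge\bar N(J)-C\ln(P\lambda).\qquad\square$$

### H. Proof of Lemma 5

If $P<\lambda^6$, the claim follows from Lemmas 3 and 4. Assume $P\ge\lambda^6$. Write $\Sigma=\sigma^2$ and $V^2=1+j\sigma^2$, so that

$$\bar A(j)=\mathbb E\ln V^2,\qquad\bar N(J)=\mathbb E\ln(1+J\sigma^4/P).$$

We use three elementary facts. The first two also hold conditionally.

1. $\mathsf H(\lfloor X\rfloor\mid\lfloor X'\rfloor)\le C+2\,\mathbb E\ln(1+|X-X'|)$. To see this, code the integer difference $n$ with weights proportional to $(1+|n|)^{-2}$.
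2. If $Z$ is independent of $X$, then $|\mathsf h(X+Z)-\mathsf H(\lfloor X\rfloor)|\le C$. Indeed, $I(X;X+Z)\le\mathsf H(\lfloor X\rfloor)+\frac12\ln2$, and fact 1 gives the reverse bound.
3. Suppose $X$ and $X'$ have second moments at most $e^{C\lambda}$ and differ with probability at most $C\lambda^{-2}$. Then $\mathbb E\ln(1+|X-X'|)\le C$, by the Cauchy–Schwarz inequality.

Since $V\ge1$, the value of $\lfloor S_J\rfloor$ leaves at most two choices for $\lfloor S_J/V\rfloor$ given $\mathcal F$. For any side information $\mathcal G$ containing $(\mathcal F,\pi)$, the chain rule gives

$$\mathsf H(\lfloor S_J\rfloor\mid\mathcal F,\pi)\ge\mathsf H(\lfloor S_J/V\rfloor\mid\mathcal F,\pi)+\mathsf H(\lfloor S_J\rfloor\mid\mathcal G)-\mathsf H(\lfloor S_J/V\rfloor\mid\mathcal G)-\ln2. \tag{16}$$

We bound the three entropies on the right.

**Step 1: Entropy at resolution $V$.** Condition on $\mathcal F$, and use $U_k'$ and $\bar{\mathbb E}$ as in Appendix G. Put $d_k=\mathbb E\min\{(U_k-U_k')^2/V^2,1\}$ and $\bar d=\frac1K\sum_kd_k$.

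Esseen's bound for sums of independent variables [22] states that, given $\pi$, the sum $S_J$ lies in any fixed interval of length $V$ with probability at most $C(1+\sum_{l\le J}d_{\pi(l)})^{-1/2}$. By Maclaurin's inequality and $t^d\le1-d(1-t)$ for $t,d\in[0,1]$,

$$\mathbb E_\pi\frac1{1+\sum_{l\le J}d_{\pi(l)}}=\int_0^1\mathbb E_\pi\prod_{l\le J}t^{d_{\pi(l)}}\,dt\le\int_0^1e^{-J\bar d(1-t)}\,dt\le\frac2{1+J\bar d}.$$

With $y=U_k^2$, the deep-fade argument of Appendix G gives

$$\bar d\ge\frac14\bar{\mathbb E}\frac{y^2}{(y+V^2)(y+4P)}\ge\frac1{24\lambda P}\Big(\frac{\sigma^4}{\sigma^2+V^2}-\frac CK\Big).$$

The second inequality uses $\bar{\mathbb E}[y;\,y>2\lambda P]\le C/K$ and the convexity of $y^2/(y+V^2)$. Since $\sigma^2\le V^2$, Jensen's inequality and averaging over $\mathcal F$ yield

$$2\,\mathsf H(\lfloor S_J/V\rfloor\mid\mathcal F,\pi)\ge\bar N(J)-\bar A(j)-C\ln\lambda. \tag{17}$$

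**Step 2: Side information.** The idea is that deep fades remove a random group of $j$ devices from the sum.

Let $m=\lfloor J/j\rfloor$. Then $m\ge Pj/(8\lambda)$, and so $j/m\le\lambda^{-2}$. Arrange the first $jm$ permuted devices in $j$ rows, with columns indexed by $\mathbb Z_m$.

By memorylessness, the squared gains in row $a$ can be generated as $\tau_a$ in column $I_a$ and as $\tau_a+\xi_{a,n}$ in every other column $n$. Here $I_a$ is uniform, $\tau_a$ is exponential with mean $1/m$, and the $\xi_{a,n}$, defined for all $n$, are exponential with mean one. All these variables are independent.

Let $U^+_{a,n}$ and $U^-_{a,n}$ be the signals that this device would deliver at squared gains $\tau_a+\xi_{a,n}$ and $\tau_a$, respectively. Let $\mathcal G$ contain $\mathcal F$, $\pi$, all $\tau_a$ and $\xi_{a,n}$, the gains outside the array, and the offsets $o_a=I_a-I_1$. Given $\mathcal G$, the index $I_1$ is uniform and the sums $X_n=\sum_aU^+_{a,n+o_a}$ are known. Moreover,

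$$S_J=\Lambda-X_{I_1}+R,\qquad R=\sum_a\Big(U^-_{a,I_a}-\frac1m\sum_nU^-_{a,n}\Big), \tag{18}$$

where $\Lambda$ is determined by $\mathcal G$. Given $\mathcal F$, $\pi$ and the $\tau_a$, the terms of $R$ are independent and centered. Hence $\mathbb ER^2\le jP/m\le8\lambda$.

Now draw fresh uniform indices $I_a'$. Define $X_n'$ like $X_n$, but with $U^-$ in place of $U^+$ at the positions $(a,I_a')$. The modified array has the true joint law of the signals and is independent of $(I_a)_a$. Given $\mathcal F$, the $X_n'$ are therefore distributed as the sums of $m$ disjoint random groups of size $j$. Also $\Pr(X_n'\ne X_n)\le j/m\le\lambda^{-2}$.

In particular, the conditional variance of $X'_{I_1}$ given $\mathcal F$ is at most $j\sigma^2\le V^2$, by the variance bound for sampling without replacement. Equation (18) and facts 1 and 3 give

$$\mathsf H(\lfloor S_J/V\rfloor\mid\mathcal G)\le C\ln\lambda. \tag{19}$$

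**Step 3: Entropy at unit resolution.** Let $\tilde X_n=\lfloor X_n\rfloor$ if $|X_n|\le\lambda j\sqrt P$, and let $\tilde X_n=0$ otherwise. Since $\mathbb EX_n^2\le2j^2P$, the second case has probability at most $2\lambda^{-2}$.

Let $\hat p$ be the empirical distribution of $(\tilde X_n)_n$. It is the conditional law of $\tilde X_{I_1}$ given $\mathcal G$. By (18) and facts 1 and 3,

$$\mathsf H(\lfloor S_J\rfloor\mid\mathcal G)\ge\mathbb E\,\mathsf H(\hat p)-C\ln\lambda.$$

The logarithm of the number of possible empirical distributions is at most $(2\lambda j\sqrt P+2)\ln(m+1)$. This is at most $Cm$, because $\sqrt P\ge\lambda^3$. At most $e^{m\mathsf H(\hat p)}$ sequences have empirical distribution $\hat p$. Therefore

$$m\,\mathbb E\,\mathsf H(\hat p)\ge\mathsf H\big((\tilde X_n)_n\big)-Cm\ge\mathsf H\big((\lfloor X_n'\rfloor)_n\big)-C'm,$$

where the second inequality uses facts 1 and 3 again.

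Expand the last entropy by the chain rule, and condition each term on all signals outside its group. By symmetry and fact 2, each term is at least $A(j)/2-C$. Hence

$$2\,\mathsf H(\lfloor S_J\rfloor\mid\mathcal G)\ge A(j)-C\ln\lambda. \tag{20}$$

Substituting (17), (19) and (20) into (16), and applying fact 2 to its left side, proves the lemma. $\square$
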